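\documentclass[conference]{IEEEtran}
\usepackage{bm,amsmath,amssymb,cite}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\Rr}{\bm{R}_{\mathrm{r}}}
\newcommand{\Rt}{\bm{R}_{\mathrm{t}}}
\newcommand{\A}{\bm{A}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\hx}{\widehat{\bm{x}}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Plane Geometric Analysis of the Reconstruction Limit
for a Correlated Compression Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the equations that Takeda and Kabashima obtained by the replica
method for the limit of $L_1$-norm reconstruction with a Kronecker-type
compression matrix. Both sides of the transition follow from computing the
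area and the polar moment of a plane convex set in two ways. No kinematic
formula, Gaussian comparison inequality or message passing is needed. The
proof covers adjacent correlation of every admissible strength, including
the strongest, at which the correlation matrix degenerates.
\end{abstract}

\section{Introduction}
Compressed sensing recovers a sparse signal from fewer linear observations
than it has components \cite{CRT,D}. The observations are
\begin{equation}
\bm y=\bm F\bm x^0,
\end{equation}
where $\bm F$ is a $P$-by-$N$ matrix, and we let $N\to\infty$ with
$P/N\to\alpha<1$. The components of $\bm x^0$ are independent. Each is
standard Gaussian with probability $\rho\in(0,1)$ and zero otherwise. We say
that the $L_1$-norm reconstruction \emph{succeeds} if $\bm x^0$ is the unique
solution of
\begin{equation}
\text{minimize }\|\bm x\|_1\quad\text{subject to }\bm F\bm x=\bm y .
\end{equation}
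A number $\alpha_c$ is the \emph{reconstruction limit} if the probability of
success tends to $1$ for $\alpha>\alpha_c$ and to $0$ for $\alpha<\alpha_c$.

For independent Gaussian entries, $\alpha_c$ was found by combinatorial
geometry \cite{DT} and by the replica method \cite{KWT}. Takeda and Kabashima
\cite{TK} extended the replica calculation to
\begin{equation}
\bm F=\sqrt{\Rr}\,\bm\Xi\A,\qquad \A^T\A=\Rt .
\end{equation}
Here $\bm\Xi$ has i.i.d.\ centered Gaussian entries of variance $1/N$ and is
independent of $\bm x^0$, while $\Rr$ is positive definite. Their main
result, Eq.~(23) of \cite{TK} at $\chi\to+0$, is a system of equations for
$\alpha_c$ when $\Rt$ couples adjacent components with strength
$|r|\le1/2$.

The central step of a rigorous treatment is to decide when a random subspace
meets a convex cone. Amelunxen et al.\ \cite{ALMT} did this with the conic
kinematic formula, the spherical Steiner formula and concentration of
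intrinsic volumes, and McCoy and Tropp \cite{MT} streamlined the last two
steps. The other standard route combines Gordon's comparison inequality
\cite{G} with Gaussian concentration, and uses duality for the converse
\cite{S}. Correlation only changes the cone; see, e.g., \cite{B}. Huang
\cite{H} obtained a threshold formula for correlated matrices by message
passing. He assumes that certain large-system limits exist and that the
spectrum of $\Rt$ stays away from zero, which excludes the principal example
$r=1/2$ of \cite{TK}.

In this article we replace the central step by an integration by parts on a
circle and a telescoping sum, Eqs.~(\ref{eq:area})--(\ref{eq:hit}) below.
Averaging Cauchy's area formula over an isotropic random set is a device used
for Brownian convex hulls in \cite{RMC}, and the study of a convex body
through its Gaussian images goes back to Tsirelson \cite{T}. To our knowledge
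they have not been used to prove the transition. We then derive the equations
of \cite{TK}, and show that the limits in them exist and that they have a
solution. The outcome is Theorem~\ref{th:main} at the end of
Section~\ref{sec:chain}.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\z\in\Real^N$ is a
standard Gaussian vector independent of everything else. Limits and
$o(\cdot)$ for random quantities are meant in probability.

\section{Geometric analysis}\label{sec:geo}
In this section $\Rt$ is general. Let $s_i\in\{0,\pm1\}$ be the sign of
$x_i^0$, let $Z=\{i:s_i=0\}$, and put
\begin{equation}
J(\vv)=\s^T\vv+\|\vv_Z\|_1 ,
\end{equation}
where $\vv_Z$ is the restriction of $\vv$ to $Z$. We have
$\|\bm x^0+\vv\|_1\ge\|\bm x^0\|_1+J(\vv)$, with equality for small $\vv$.
Success therefore means that $J>0$ on the nonzero vectors of
$\ker\bm F=\ker(\bm\Xi\A)$, and $\Rr$ has already dropped out. Suppose that
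\begin{equation}\label{eq:ker}
J>0\quad\text{on }\ker\A\setminus\{\bm0\},
\end{equation}
which is no restriction for invertible $\A$. Then success is equivalent to
$K\cap\ker\bm\Xi=\{\bm0\}$ for the polyhedral cone
\begin{equation}\label{eq:K}
K=\{\A\vv:J(\vv)\le0\}.
\end{equation}

\emph{Two identities in the plane.}
Let $B\subset\Real^2$ be a compact convex set containing the origin. For
$\bm e=(\cos\theta,\sin\theta)$, define its support and radial functions by
\[
f(\theta)=\max_{\bm b\in B}\bm b^T\bm e,\qquad
\ell(\theta)=\max\{t:t\bm e\in B\}.
\]
With integrals over a full period,
\begin{align}
\int\ell^2&=\int\bigl(f^2-f'^2\bigr),\label{eq:area}\\
\int\ell^4&=\int\bigl(f^4-2f^2f'^2-\tfrac13f'^4\bigr).\label{eq:moment}
\end{align}
To see this, first let the boundary be smooth and positively curved, with the
origin in the interior. The boundary point with normal $\bm e$ is
$\bm b=f\bm e+f'\bm e'$. Thus $\|\bm b\|^2=f^2+f'^2$, and the polar angle
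$\varphi$ of $\bm b$ obeys
\[
\|\bm b\|^2d\varphi=\det(\bm b,\bm b')\,d\theta=f(f+f'')\,d\theta .
\]
The left sides are therefore $\int f(f+f'')$ and
$\int(f^2+f'^2)f(f+f'')$, and integration by parts gives the right sides. A
general $B$ is a Hausdorff limit of such sets containing it. Then $f$ and
$\ell$ converge everywhere, and $f'=\bm b^T\bm e'$ converges wherever the
maximizer $\bm b\in B$ is unique, which is almost everywhere. Bounded
convergence completes the proof.

\emph{Adding one observation.}
For any closed convex cone $K\subset\Real^N$, the length of the projection of
$\z$ on $K$ is
\[
f_K(\z)=\max\{\z^T\bm u:\bm u\in K,\ \|\bm u\|\le1\}.
\]
Take a second standard Gaussian vector $\bm\xi$, and apply the two
identities to
\[
B=\{(\z^T\bm u,\bm\xi^T\bm u):\bm u\in K,\ \|\bm u\|\le1\}.
\]
The law of $B$ is invariant under rotation, so the expectation of each
integrand may be computed at $\theta=0$. Since
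$f(\theta)=f_K(\z\cos\theta+\bm\xi\sin\theta)$, the values there are
\[
\ell=f_{K\cap\bm\xi^\perp}(\z),\quad f=f_K(\z),\quad
f'=\bm\xi^T\nabla f_K(\z).
\]
The gradient exists almost surely by convexity, and it equals the maximizing
$\bm u$. This is a unit vector if $f>0$ and zero if $f=0$. Given $\z$, the
variable $f'$ is accordingly standard Gaussian or zero, so $f'^2$ and
$f'^4/3$ both have conditional mean $1_{\{f>0\}}$.

Now extend the rows of $\sqrt N\bm\Xi$ to independent standard Gaussian
vectors $\bm\xi_1,\dots,\bm\xi_N$, and put
\[
K_m=K\cap\bm\xi_1^\perp\cap\dots\cap\bm\xi_m^\perp,\qquad
X_m=f_{K_m}(\z)^2 .
\]
Applied conditionally on $K_m$, (\ref{eq:area}) and (\ref{eq:moment}) become
\begin{align}
\E X_m-\E X_{m+1}&=\Pr(X_m>0),\label{eq:rec1}\\
\E X_m^2-\E X_{m+1}^2&=2\,\E X_m+\Pr(X_m>0).\label{eq:rec2}
\end{align}

\emph{Summing over the observations.}
The sequence $X_m$ is nonincreasing, and $X_N=0$ almost surely. Let $V$ be
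the first index at which it vanishes. Summing (\ref{eq:rec1}) gives
$\E X_m=\E(V-m)_+$. Summing (\ref{eq:rec2}) then gives
$\E X_0^2=\E[V(V+1)+V]$. Hence, for every real $c$,
\begin{equation}\label{eq:var}
\E(V-c)^2=\E(X_0-c)^2-2\,\E X_0 .
\end{equation}
If $K_P=\{\bm0\}$, then $X_P=0$. Otherwise $K_P$ contains a ray, and $X_P>0$
with conditional probability at least $1/2$. Thus
\begin{equation}\label{eq:hit}
\Pr(V>P)\le\Pr(K_P\ne\{\bm0\})\le2\Pr(V>P).
\end{equation}
Both relations can be averaged over a random $K$. If $X_0/N$ tends to a
constant, it does so in mean square because $X_0\le\|\z\|^2$, and then $V/N$
tends to the same constant by (\ref{eq:var}). With (\ref{eq:hit}), this proves
both sides of the transition.

\begin{proposition}\label{pr:cone}
Let $K\subset\Real^N$ be a closed convex cone independent of $(\z,\bm\Xi)$,
with $f_K(\z)^2/N\to\alpha_c$. Then $\Pr(K\cap\ker\bm\Xi=\{\bm0\})$ tends to
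$1$ for $\alpha>\alpha_c$ and to $0$ for $\alpha<\alpha_c$.
\end{proposition}

\emph{The threshold equations.}
We return to the cone (\ref{eq:K}) and relax its constraint by a multiplier,
as is usual \cite{S,ALMT}. For $\sigma>0$, which is $\sqrt{\widehat\chi}$ in
the notation of \cite{TK}, set
\begin{equation}
\cE(\vv)=2\sigma\z^T\A\vv-\|\A\vv\|^2-2J(\vv).
\end{equation}
Under (\ref{eq:ker}) this concave function tends to $-\infty$ along every ray
from the origin, so it attains its maximum. The maximizers $\hx$ are the
solutions of
\begin{equation}\label{eq:stat}
(\Rt\hx)_i-\sigma(\A^T\z)_i+\sgn(x_i^0+0^+\widehat x_i)=0 .
\end{equation}
The last term means $s_i$ for $i\notin Z$ and $\sgn\widehat x_i$ for
$i\in Z$, where $\sgn 0$ may be any number in $[-1,1]$. Since these terms form
a subgradient of $J$ at $\hx$,
\begin{equation}\label{eq:strong}
\cE(\vv)\le\cE(\hx)-\|\A(\vv-\hx)\|^2 .
\end{equation}
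In particular $\A\hx$ is unique, and we may define
\[
H(\sigma)=\|\A\hx\|^2/N,\qquad M(\sigma)=\z^T\A\hx/N .
\]
Stationarity of $\cE(t\hx)$ at $t=1$ gives
\begin{equation}\label{eq:ray}
J(\hx)=N(\sigma M-H),\qquad \cE(\hx)=NH .
\end{equation}

Assume now that the eigenvalues of $\Rt$ are at most a constant $\kappa$,
and that
\begin{itemize}
\item[(a)] (\ref{eq:ker}) holds with probability tending to one;
\item[(b)] $H(\sigma)$ tends to a finite constant $h(\sigma)$ for every
$\sigma>0$.
\end{itemize}
Adding $2\eta\z^T\A\vv$ to (\ref{eq:strong}) and maximizing gives the upper
bound in
\[
0\le H(\sigma+\eta)-H(\sigma)-2\eta M(\sigma)\le\eta^2\|\z\|^2/N ,
\]
and the choice $\vv=\hx$ gives the lower bound. Let $N\to\infty$ and then
$\eta\to0$ from both sides. It follows that $h$ is differentiable and that
$M\to h'/2$. The threshold equations are
\begin{equation}\label{eq:thr}
\alpha_c\sigma^2=\lim_{N\to\infty}H(\sigma),\qquad
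\alpha_c\sigma=\lim_{N\to\infty}M(\sigma).
\end{equation}
They say that $\sigma$ is a critical point of $h(\sigma)/\sigma^2$, with
critical value $\alpha_c$.

To verify them, note that for every $\sigma$
\begin{equation}\label{eq:upper}
\sigma^2f_K(\z)^2=\max_{J(\vv)\le0}\{2\sigma\z^T\A\vv-\|\A\vv\|^2\}\le NH .
\end{equation}
At a solution of (\ref{eq:thr}) we have $J(\hx)=o(N)$ by (\ref{eq:ray}). As
$\|\s\|^2/N\to\rho$, the vector $\vv=\hx-J(\hx)\s/\|\s\|^2$ then satisfies
$J(\vv)=0$ and $\|\A(\vv-\hx)\|=o(\sqrt N)$. At this vector the expression in
braces equals $N(2\sigma M-H)+o(N)$, which is $NH+o(N)$. Hence
$f_K(\z)^2/N\to\alpha_c$, and Proposition~\ref{pr:cone} applies. By
(\ref{eq:upper}), no $\sigma$ gives a smaller value of $h(\sigma)/\sigma^2$.

Finally, $\cE(-\s/\kappa)\ge\|\s\|^2/\kappa-o(N)$ shows that
$h\ge\rho/\kappa$. So $h(\sigma)/\sigma^2$ diverges as $\sigma\to0$, and it
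has a critical point provided that
\begin{itemize}
\item[(c)] $h(\sigma_1)/\sigma_1^2<h(\sigma_2)/\sigma_2^2$ for some
$\sigma_1<\sigma_2$.
\end{itemize}
We have proved the following.

\begin{proposition}\label{pr:eq}
Let $\Rt$ have bounded eigenvalues, and assume (a)--(c). Then (\ref{eq:thr})
has a solution. For every solution, $\alpha_c$ is the reconstruction limit and
\begin{equation}\label{eq:min}
\alpha_c=\min_{\sigma>0}h(\sigma)/\sigma^2 .
\end{equation}
\end{proposition}

\section{Example: adjacent correlation}\label{sec:chain}
Let $|r|\le1/2$ and $l_\pm=(\sqrt{1+2r}\pm\sqrt{1-2r})/2$. With indices
modulo $N$, the model of \cite{TK} is
\begin{equation}\label{eq:model}
\begin{split}
(\A\vv)_i&=l_+v_i+l_-v_{i+1},\\
(\Rt\vv)_i&=v_i+rv_{i-1}+rv_{i+1}.
\end{split}
\end{equation}
The eigenvalues of $\Rt$ lie in $[1-2|r|,2]$. We check (a)--(c) with the help
of one vector $\w$. It is determined by $\s$, is defined on an event $\cG$ that
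depends only on $\s$ and has probability tending to one, and satisfies
\begin{equation}\label{eq:w}
\begin{split}
|(\A^T\w)_i-s_i|&\le\tfrac12\,1_{\{i\in Z\}},\\
\E[\|\w\|^4;\cG]&\le C^2N^2
\end{split}
\end{equation}
with $C=C(\rho,r)$. For $|r|<1/2$ we simply take $\w=(\A^T)^{-1}\s$, and
$\cG$ is the whole space.

For $|r|=1/2$ we use a Lipschitz envelope in the manner of McShane \cite{M}.
Put $\epsilon=-2r$, so that $(\A^T\w)_i=(w_i-\epsilon w_{i-1})/\sqrt2$. Extend
$\s$ periodically to $\mathbb Z$, choose sequences with increments
$S_i-S_{i-1}=\epsilon^is_i$ and $T_i-T_{i-1}=\frac12 1_{\{s_i=0\}}$, and set
\begin{gather*}
D^\pm_{ij}=\pm(S_i-S_j)-|T_i-T_j|,\\
u_i^\pm=\sup_{j\in\mathbb Z}D^\pm_{ij}\ge0,\qquad
w_i=\epsilon^i(u_i^+-u_i^-)/\sqrt2 .
\end{gather*}
For $k=|i-j|\le N$, the variable $D^\pm_{ij}$ is a sum of $k$ independent
terms in $[-1,1]$ of mean $-(1-\rho)/2$. By Hoeffding's inequality it is
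nonnegative with probability at most $e^{-\gamma k}$, where
$\gamma=(1-\rho)^2/8$. Let $\cG$ be the event that $D^\pm_{ij}<0$ for both
signs whenever $|i-j|=N$. It fails with probability at most
$2Ne^{-\gamma N}$. Since $D^\pm$ is additive over consecutive intervals, on
$\cG$ only $|i-j|<N$ contributes to the suprema. Hence
$\E[(u_i^\pm)^4;\cG]\le2\sum_kk^4e^{-\gamma k}$, which gives the second line of
(\ref{eq:w}). From $i-1$ to $i$, each $D^\pm_{ij}\mp S_i$ changes by at most
$T_i-T_{i-1}$. The same is then true of $u_i^\pm\mp S_i$, which gives the first
line. A shift by $N$ preserves $u^\pm$ if $\epsilon^N=1$ and exchanges them if
$\epsilon^N=-1$, so $\w$ is periodic in either case.

\emph{Condition (a).}
On $\cG$, (\ref{eq:w}) implies
\[
J(\vv)\ge\w^T\A\vv+\tfrac12\|\vv_Z\|_1 .
\]
A nonzero vector of $\ker\A$ can occur only for $|r|=1/2$, and it has no zero
component. In that case $Z$ is nonempty on $\cG$, so (a) follows. Completing
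the square in $\cE(\hx)$ also gives, on $\cG$,
\begin{equation}\label{eq:key}
NH+\|\hx_Z\|_1\le\|\sigma\z-\w\|^2 .
\end{equation}
The expectation of the right side over $\cG$ is at most $N(\sigma^2+C)$.

\emph{Condition (b).}
We apply the standard superadditivity argument to the open chain. Let
$U_n\ge0$ be the maximum of $\cE$ over vectors supported on
$\{1,\dots,n-1\}$. Its law is the same for all $N\ge n$. Define
$h=\sup_n\E U_n/n$. Setting every $n$th component to zero decouples the chain,
so $U_N$ dominates a sum of $\lfloor N/n\rfloor$ independent copies of $U_n$.
By the law of large numbers, $\Pr(U_N/N>a)\to1$ for every $a<h$. As
$U_N\le NH$, (\ref{eq:key}) shows that $h$ is finite. Thus
$\E(h-U_N/N)_+\to0$, and together with $\E U_N/N\le h$ this gives
$U_N/N\to h$.

To close the ring, let $U^{(i)}$ be the maximum of $\cE$ subject to $v_i=0$.
It has the law of $U_N$. If the single component $\widehat x_i$ is multiplied by
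$t\ge0$, then $\cE$ is a quadratic in $t$ with leading coefficient
$-\widehat x_i^2$ and maximum at $t=1$. Taking $t=0$ gives
\[
0\le NH-U^{(i)}\le\widehat x_i^2 .
\]
Fix $\delta>0$. By Markov's inequality, only $o(N)$ sites have
$|U^{(i)}/N-h|>\delta$. By (\ref{eq:key}), only $o(N)$ sites of $Z$ have
$|\widehat x_i|>N^{1/4}$. Since $|Z|/N\to1-\rho$, with probability tending to
one some site of $Z$ is of neither kind. Then $|H-h|\le\delta+N^{-1/2}$, which
proves (b).

\emph{Condition (c).}
Equation (\ref{eq:stat}) gives
\[
|\widehat x_i|+\tfrac12|\widehat x_{i-1}|+\tfrac12|\widehat x_{i+1}|
\ge\sigma|(\A^T\z)_i|-1 ,
\]
where $(\A^T\z)_i$ is standard Gaussian. Sum over those $i$ for which
$i-1,i,i+1\in Z$. The left sides add up to at most $2\|\hx_Z\|_1$, so
averaging (\ref{eq:key}) over $\cG$ yields
\[
h(\sigma)\le\sigma^2+C-\tfrac12(1-\rho)^3\bigl(\sigma\sqrt{2/\pi}-1\bigr).
\]
Thus $h(\sigma)/\sigma^2<1$ for some $\sigma$. On the other hand, as
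$\sigma\to\infty$, $U_n/\sigma^2$ tends to the squared length of the
projection of $\z$ on the span of $n-1$ linearly independent columns of $\A$.
By Fatou's lemma, $\liminf_{\sigma\to\infty}h(\sigma)/\sigma^2\ge(n-1)/n$ for
every $n$. This proves (c), and it shows that the minimum (\ref{eq:min}) is
less than $1$.

Proposition~\ref{pr:eq} now applies. Moreover $H$ and $M$ have bounded second
moments on $\cG$, by (\ref{eq:w}), (\ref{eq:key}) and $M^2\le H\|\z\|^2/N$, so
their averages converge as well. Writing out (\ref{eq:stat}) and
(\ref{eq:thr}) with $\widehat\chi=\sigma^2$, we arrive at the result of
\cite{TK}.

\begin{theorem}\label{th:main}
Let $0<\rho<1$, let $\Rr$ be any positive definite matrix, and let $\Rt$ be
given by (\ref{eq:model}) with $|r|\le1/2$. For every $\widehat\chi>0$, the
system
\begin{multline}
\widehat x_i+r\widehat x_{i-1}+r\widehat x_{i+1}
-\sqrt{\widehat\chi}\,(l_+z_i+l_-z_{i-1})\\
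+\sgn(x_i^0+0^+\widehat x_i)=0\qquad(1\le i\le N)
\end{multline}
is solvable on $\cG$, and the limits in
\begin{equation}\label{eq:final}
\begin{split}
\alpha_c\widehat\chi&=\lim_{N\to\infty}\frac1N\sum_j
\widehat x_j(\widehat x_j+r\widehat x_{j-1}+r\widehat x_{j+1}),\\
\alpha_c\sqrt{\widehat\chi}&=\lim_{N\to\infty}\frac1N\sum_j
z_j(l_+\widehat x_j+l_-\widehat x_{j+1})
\end{split}
\end{equation}
exist and are nonrandom. They hold in probability and in mean on $\cG$.
Equations (\ref{eq:final}) have a solution $(\alpha_c,\widehat\chi)$ with
$\widehat\chi>0$, and all such solutions share the same $\alpha_c\in(0,1)$,
which does not depend on $\Rr$. The probability that the $L_1$-norm
reconstruction succeeds tends to $1$ for $\alpha>\alpha_c$ and to $0$ for
$\alpha<\alpha_c$.
\end{theorem}

The event $\cG$ is needed only at $|r|=1/2$, where its complement has
exponentially small probability. Some such restriction is unavoidable: if
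$r=-1/2$ and every $x_i^0$ is positive, then $\cE$ is unbounded above.

\section{Evaluation of reconstruction limit}
By (\ref{eq:min}), finding $\alpha_c$ is a minimization in one variable. For
$r=0$ the sites decouple, and with $t=1/\sigma$ we obtain
\[
\alpha_c=\min_{t>0}\bigl\{\rho(1+t^2)+(1-\rho)\,\E(|z_1|-t)_+^2\bigr\}.
\]
This is the known uncorrelated limit \cite{DT,KWT}, about $0.831$ at
$\rho=1/2$. For $\rho=r=1/2$, Takeda and Kabashima solved (\ref{eq:final}) by
Monte Carlo integration and reported $0.84057(14)$. Theorem~\ref{th:main}
shows that the quantity they estimated is the true limit. We do not certify
the digits.

The same prescription is valid for any $\Rt$ with eigenvalues in a fixed
interval $[1/\kappa,\kappa]$, as soon as the averages $\E H(\sigma)$ converge.
(They always do along a subsequence, being convex in $\sigma$ and at most
$\sigma^2+\kappa$.) Indeed, (a) is then automatic. For (b), consider
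\[
Y=\sqrt{NH}=\max_{\|\A\vv\|\le1}\{\sigma\z^T\A\vv-J(\vv)\},
\]
with maximizer $\vv$. Let $Y_i$ be its value when $(z_i,s_i)$ is replaced by an
independent copy $(z_i',s_i')$. Then
$Y-Y_i\le\sigma|z_i-z_i'||(\A\vv)_i|+2|v_i|$. The Efron--Stein inequality
$\mathrm{Var}\,Y\le\sum_i\E(Y-Y_i)_+^2$ \cite[Thm.~3.1]{BLM} gives
\[
\mathrm{Var}\,Y\le2\sigma^2\,\E\max_i(z_i-z_i')^2+8\kappa=O(\log N),
\]
so $H-\E H\to0$. For (c), (\ref{eq:stat}) shows that
$\|\hx-\sigma\A^{-1}\z\|_1\le\kappa N$. Hence $J(\hx)/N$ has bounded second
moment, and
\[
\frac{\sigma h'}2-h=\lim_{N\to\infty}\frac{\E J(\hx)}N
\ge\sigma(1-\rho)\sqrt{\frac2{\pi\kappa}}-\kappa .
\]
This is positive for large $\sigma$, where $h(\sigma)/\sigma^2$ therefore
increases.

\section{Conclusions and Discussion}
We proved the threshold equations of \cite{TK} for adjacent correlation of
any strength, and their counterpart for general well-conditioned $\Rt$. Three
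points deserve comment.

First, the matrix $\bm\Xi$ enters only through the exact recursions
(\ref{eq:rec1}) and (\ref{eq:rec2}). These can also be deduced from the conic
Crofton and Steiner formulas. In that theory $V$ is distributed according to
the intrinsic volumes of $K$, and (\ref{eq:var}) corresponds to
\cite[Props.~4.3 and 4.4]{MT}. The simplification is that $V$ is defined
directly from the observations, so that (\ref{eq:hit}) is immediate, while
its two moments are read off in the plane.

Second, two moments locate the limit, which is all that \cite{TK} asserts.
They do not give the exponential error bounds of \cite{ALMT,G}.

Finally, the replica calculation reaches the threshold through an expression
for the minimized $L_p$-norm and its solutions with $\chi>0$. Our proof
bypasses these intermediate objects, and we make no claim about them.

\end{document}
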